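\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\begin{frontmatter}
\title{Adaptive Learning of Evolutionarily Stable Strategies in Large Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the relative payoff sum rule of Harley (1981) in a heterogeneous population playing a symmetric game with any number of actions. For the transport equation of Perepelitsa (2019), previously analyzed for two actions, we find an entropy identity in which differences between agents only add dissipation. It implies that the mean strategy approaches any regular, global evolutionarily stable strategy, in particular any interior one. The error bound is uniform in time, in the memory factor and in the residual stimuli. Without residuals the agents keep different strategies. With positive residuals they converge to a common strategy in every stable game and every potential game. The identity also gives estimates for the original stochastic process that hold for all time.
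\end{abstract}

\begin{keyword}
Adaptive learning \sep relative payoff sum \sep evolutionarily stable strategy \sep entropy
\end{keyword}
\end{frontmatter}

\section{Introduction}

An evolutionarily stable strategy (ESS), in the sense of Maynard Smith \& Price (1973), is a mixture of behaviors that rare alternatives cannot invade. Selection can lead a population to such a mixture. Taylor \& Jonker (1978) showed this for the replicator equation, and Hofbauer, Schuster \& Sigmund (1979) gave a Lyapunov function, the relative entropy, which also yields global convergence to an interior ESS.

Harley (1981) proposed that animals can reach an ESS by learning. In his relative payoff sum (RPS) rule, an agent keeps a stimulus for each action and chooses actions in proportion to the stimuli. Rewards are added to the stimuli, which then fade toward residual levels. With perfect memory this is the basic rule of Roth \& Erev (1995). For that rule Beggs (2005) proved elimination of dominated strategies and convergence in $2\times2$ constant-sum games, and Hopkins \& Posch (2005) showed that unstable rest points are not attained.

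In a large population the agents have different histories, and the mean strategy does not obey a closed equation. Hopkins (1999) placed the aggregate of such learning in a class of positive definite dynamics and gave stability conditions for that class. Equations for the whole distribution of agents were studied by Lahkar \& Seymour (2013) for the rule of Cross, by Hu, Soh \& Piliouras (2023) for smooth fictitious play, and by Bou Dagher, Perepelitsa \& Zatorska (2026) for market entry games.

The closest work is Perepelitsa (2019), where the transport equation for the RPS rule is derived and analyzed for $2\times2$ games. The conclusions there are that the mean strategy approaches an equilibrium when residuals play no role, that positive residuals concentrate the population at one point, and that a larger memory factor speeds up learning when residuals are small. The last two rest on approximations and simulations. The equation for $n$ actions is written down but not analyzed, and no claim is made about the stochastic process beyond the range of validity of the equation.

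Our aim is a global theory for $n$ actions. The obstacle is that an agent learns at a speed inversely proportional to its total stimulus. This speed varies between agents and is correlated with their strategies, so the classical entropy argument does not survive averaging. We add to the mean relative entropy a term that measures the inequality of total stimuli. The derivative of the sum is the expression for a homogeneous population, plus terms of a favorable sign.

The main result, Theorem~\ref{t1}, bounds the distance from the mean strategy to the ESS, for all initial data and all parameters of the rule at once. Theorems~\ref{t2} and~\ref{t3} describe individual agents and show that both terms of the bound are needed. Theorem~\ref{t4} treats potential games, which include all $2\times2$ games. Theorem~\ref{t5} concerns finitely many agents and unlimited time. To our knowledge, global convergence of a heterogeneous RPS population to an ESS with three or more actions has not been proved before. The proofs are in the Appendix.

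\section{The Model}

There are $n\ge2$ actions. Playing $i$ against $j$ pays $ha_{ij}$, where $h>0$ and the entries of $A=(a_{ij})$ satisfy $0<a_-\le a_{ij}\le a_+$. An agent with stimuli $s\in(0,\infty)^n$ has total stimulus $S=\sum_i s_i$ and strategy $p=s/S$, a point of the probability simplex $\Delta$. At each step two distinct agents out of $N$ are drawn uniformly and choose actions independently. An agent who played $i$ against $j$ is updated by
\begin{equation}\label{rule}
s\ \longmapsto\ (1-\mu h)s+\mu h r+ha_{ij}e_i ,
\end{equation}
and agents who did not play are unchanged. Here $\mu\ge0$ is the memory factor, $r\in[0,\infty)^n$ is the vector of residuals, and $e_i$ is a coordinate vector. We choose the unit of time so that a step lasts $\delta=2h/N$, and put
\[
\rho=\mu r,\qquad R=\sum_i\rho_i .
\]
Quotients of vectors are taken componentwise, and $\rho>0$ means that every $\rho_i$ is positive.

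\subsection{Stimuli-space}

The equation of Perepelitsa (2019) for the distribution $f$ of stimuli is
\begin{equation}\label{pde}
\partial_tf+\operatorname{div}(uf)=0,\qquad u_i=(Am)_i\,\frac{s_i}{S}+\mu(r_i-s_i),\qquad m(t)=\int\frac sS\,f(ds,t).
\end{equation}
The initial distribution $f_0$ is any probability measure on a compact set $K\subset(0,\infty)^n$. The solution is the image of $f_0$ under the characteristics $\dot s=u$, $s(0,x)=x$. We call $x$ an agent, and write $\av{\cdot}$ for the average over $x$ with respect to $f_0$. Thus $m=\av p$. The natural clock of the problem is
\[
\tau(t)=1+\frac{e^{\mu t}-1}{\mu}\quad(\mu>0),\qquad \tau(t)=1+t\quad(\mu=0).
\]

\subsection{Evolutionarily stable strategy}

We call $p^*\in\Delta$ a \emph{global ESS} if
\[
g(m):=(p^*-m)\cdot Am>0\qquad\text{for all }m\in\Delta,\ m\ne p^*.
\]
Let $I$ be the support of $p^*$ and $v=p^*\cdot Ap^*$. Letting $m\to p^*$ along segments shows that $(Ap^*)_j\le v$, with equality on $I$. The ESS is \emph{regular} if the inequality is strict for all $j\notin I$.

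Let $\T=\{\xi:\sum_i\xi_i=0\}$. Following Hofbauer \& Sandholm (2009), the game is \emph{stable} if $\xi\cdot A\xi\le0$ on $\T$. If this is strict for $\xi\neq0$, its Nash equilibrium is a global ESS. Every interior ESS is global and regular, and so is every strictly dominant action.

\begin{theorem}\label{t1}
Let $p^*$ be a regular global ESS. There are $C,\gamma>0$, depending only on $A$ and $K$, such that for all $\mu\ge0$, $r\in[0,\infty)^n$ and $t\ge0$,
\begin{equation}\label{main}
|m(t)-p^*|\le C\Big(\tau(t)^{-\gamma}+\mu\sum_i r_i\Big).
\end{equation}
\end{theorem}

Thus, if $R\le\varepsilon/(2C)$, the mean stays within $\varepsilon$ of the ESS from the time $\mu^{-1}\log\big(1+\mu(2C/\varepsilon)^{1/\gamma}\big)$ onward. This time decreases with $\mu$, while the second term of \eqref{main} increases.

\subsection{Zero residuals or perfect memory}

\begin{theorem}\label{t2}
Let $\rho=0$.
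\begin{enumerate}
\item[(a)] In any game, the strategy of an agent at time $t$ equals its strategy at time $\tau(t)-1$ in the model with $\mu=0$ and the same $f_0$.
\item[(b)] If $p^*$ is a global ESS, then $m(t)\to p^*$.
\item[(c)] If $p^*$ is also regular, the strategy of each agent $x$ converges to a limit $p^\infty(x)$ with support $I$. For $j\notin I$, the product $m_j(t)\,\tau(t)^{1-(Ap^*)_j/v}$ has a finite positive limit. If $|I|\ge2$ and $f_0$ has a density, then the distribution of $p^\infty$ has a density on the face of $\Delta$ spanned by $I$.
\end{enumerate}
\end{theorem}

By (a), a learning time defined through the strategies satisfies exactly
\[
T_\mu=\mu^{-1}\log(1+\mu T_0).
\]
This replaces the law $C/\mu$ suggested in Perepelitsa (2019). By (c), a power of $\tau$ cannot be avoided in \eqref{main}. Also by (c), when $f_0$ has a density, a mixed ESS is learned by the population and by almost none of its members.

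\subsection{Memory factor with positive residuals}

For $\rho>0$, a \emph{rest point} is an interior point $q\in\Delta$ such that
\begin{equation}\label{rest}
(Aq)_i+\frac{\rho_i}{q_i}=V\quad\text{for all }i,\qquad\text{where }V=q\cdot Aq+R.
\end{equation}
The point mass at $s^*=Vq/\mu$ is then a stationary solution of \eqref{pde}.

\begin{theorem}\label{t3}
Let $\rho>0$. Suppose that the game is stable, or that it has a regular global ESS and $R\le R_0$, where $R_0>0$ depends only on $A$. Then the rest point is unique, and there are $C,c>0$ such that
\[
\max_{x\in K}|s(t,x)-s^*|\le Ce^{-ct}.
\]
\end{theorem}

Equation \eqref{rest} gives $\rho_i-Rq_i=q_i\big(q\cdot Aq-(Aq)_i\big)$. The right side is Lipschitz in $q$ and vanishes at $p^*$. Hence $|q-p^*|\ge c|\rho-Rp^*|$ for $R\le1$, with $c>0$ depending only on $A$. So the second term of \eqref{main} has the exact order, unless $r$ is proportional to $p^*$.

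\subsection{Several Nash equilibria}

The game is a \emph{potential game} if $a_{ij}=b_{ij}+\ell_j$ with $B=(b_{ij})$ symmetric. For a partition $\mathcal P$ of the actions, let $\T_{\mathcal P}$ be the space of vectors whose components sum to zero on each block. We call a potential game \emph{generic} if the form $\xi\cdot B\eta$ is nondegenerate on every $\T_{\mathcal P}$. This excludes finitely many algebraic hypersurfaces. Every $2\times2$ game is a potential game, and it is generic if $a_{11}+a_{22}\ne a_{12}+a_{21}$.

\begin{theorem}\label{t4}
Consider a potential game.
\begin{enumerate}
\item[(a)] If $\rho>0$, there is a rest point $q$, possibly depending on $f_0$, such that $s(t,x)\to Vq/\mu$ uniformly on $K$.
\item[(b)] If $\rho=0$ and the game is generic, $m(t)$ converges to a Nash equilibrium.
\end{enumerate}
\end{theorem}

For a homogeneous population, (b) holds without genericity by Losert \& Akin (1983). We do not know whether genericity can be dropped here.

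\subsection{Finite populations}

For the process \eqref{rule}, $\av\cdot$ denotes the average over the $N$ agents, $m=\av p$, and $t_k=k\delta$. The initial stimuli are arbitrary points of $K$.

\begin{theorem}\label{t5}
\begin{enumerate}
\item[(a)] Under the hypotheses of Theorem~\ref{t3} there are $C,c,N_0>0$, depending only on $A,K,\mu,r$, such that for all $N\ge N_0$ and $h\le\min(1,1/\mu)$,
\[
\E\av{|s(t_k)-s^*|^2}\le C(e^{-ct_k}+h)\quad\text{for all }k,
\qquad
\liminf_{k\to\infty}\E\av{|s(t_k)-s^*|^2}\ge ch .
\]
\item[(b)] Let $\mu=0$ and let $p^*$ be a global ESS. There is $C$, depending only on $A$, such that for all $N\ge2$ and $h>0$, almost surely
\[
\limsup_{k\to\infty}\frac1{\log k}\sum_{l=1}^k\frac{|m(t_l)-p^*|^2}{l}\le\frac CN .
\]
\end{enumerate}
\end{theorem}

Part (b) controls an average in logarithmic time. We do not claim such a bound at every late time.

\subsection{Relation to the replicator dynamics equation}

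If $\rho=0$ and $f_0$ is a point mass, $m$ follows the replicator equation up to an unbounded change of time. In the constant-sum rock--scissors--paper game it therefore cycles. So the strict inequality in the definition of a global ESS cannot be weakened to $g\ge0$. That game is stable, however, and by Theorem~\ref{t3} arbitrarily small positive residuals restore convergence.

\section{Appendix: analysis of the model}

Constants $C,c>0$ may change from line to line. We write $\pi=Am$.

\subsection{Change of time}

Put $\sigma=\log\tau(t)$, $z=e^{\mu t}s/\tau$ and $Z=\sum_iz_i$, so that $p=z/Z$. Primes denote derivatives in $\sigma$. Since $d(e^{\mu t}s_i)/d\tau=\pi_ip_i+\rho_i$, we have
\begin{equation}\label{z}
z_i'=\pi_ip_i+\rho_i-z_i,\qquad z(0,x)=x,
\end{equation}
and consequently
\begin{equation}\label{p}
Z'=p\cdot\pi+R-Z,\qquad
p_i'=\frac1Z\Big[\sum_lp_ip_l(\pi_i-\pi_l)+\rho_i-Rp_i\Big].
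\end{equation}
The parameters now enter only through $\rho$. System \eqref{z} is a locally Lipschitz ODE on the positive functions in $C(K;\mathbb R^n)$, and
\begin{equation}\label{bounds}
\begin{gathered}
\max\big(e^{-\sigma}x_i,\min(x_i,\rho_i)\big)\le z_i\le\max(x_i,a_++\rho_i),\\
\min(Z(0),a_-)\le Z\le\max(Z(0),a_++R).
\end{gathered}
\end{equation}
So the solution is unique and global, and it depends continuously on $\rho$ on bounded time intervals. We will use the weights $w_{il}=\av{p_ip_l/Z}$.

\subsection{The entropy identity}

Let $\bar Z=\av Z$ and $\theta=Z/\bar Z$, so that $\av\theta=1$. For $q\in\Delta$ define
\begin{equation}\label{H}
H=\sum_iq_i\Big\langle\log\frac{q_i\bar Z}{z_i}\Big\rangle
=\Big\langle\sum_iq_i\log\frac{q_i}{p_i}\Big\rangle+\av{\theta-1-\log\theta}\ \ge0,
\end{equation}
omitting terms with $q_i=0$. The first term on the right is the average of the function of Hofbauer, Schuster \& Sigmund (1979). Let
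\[
\psi(a,b)=a+b+\frac1{ab}-3 .
\]
This function has a positive definite Hessian on $(0,\infty)^2$, and its minimum is $\psi(1,1)=0$.

\begin{lemma}\label{l1}
In any game, $H'=-D/\bar Z$, where
\begin{equation}\label{D}
D=(q-m)\cdot\Big(\pi+\frac\rho m\Big)+(q\cdot\pi)\Big\langle\frac{(\theta-1)^2}{\theta}\Big\rangle
+\sum_i\frac{q_i\rho_i}{m_i}\Big\langle\psi\Big(\theta,\frac{p_i}{m_i}\Big)\Big\rangle .
\end{equation}
The last two terms are nonnegative.
\end{lemma}

\begin{proof}
We have $(\log\bar Z)'=(m\cdot\pi+R)/\bar Z-1$ and $(\log z_i)'=(\pi_i+\rho_i/p_i)/(\theta\bar Z)-1$. Hence
\[
-\bar ZH'=(q\cdot\pi)\Big\langle\frac1\theta\Big\rangle+\sum_iq_i\rho_i\Big\langle\frac1{\theta p_i}\Big\rangle-m\cdot\Big(\pi+\frac\rho m\Big).
\]
Since $\av\theta=\av{p_i/m_i}=1$, we have $\av{1/\theta}=1+\av{(\theta-1)^2/\theta}$ and $\av{m_i/(\theta p_i)}=1+\av{\psi(\theta,p_i/m_i)}$. Substitution gives \eqref{D}.
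\end{proof}

\subsection{Rest points}

For $\rho>0$, the map $q\mapsto\big((q_i(Aq)_i+\rho_i)/(q\cdot Aq+R)\big)_i$ sends $\Delta$ continuously into its interior. By Brouwer's theorem a rest point exists.

For a global ESS, let $\T_I$ be the space of vectors in $\T$ supported in $I$, and $P$ the orthogonal projection onto it. For $\xi\in\T_I$ and small $\varepsilon$ we have $g(p^*+\varepsilon\xi)=-\varepsilon^2\xi\cdot A\xi$. Therefore
\begin{equation}\label{neg}
\xi\cdot A\xi\le-c|\xi|^2\qquad(\xi\in\T_I).
\end{equation}

\begin{lemma}\label{l2}
Under the hypotheses of Theorem~\ref{t3}, every rest point $q$ satisfies
\begin{equation}\label{minty}
(q-m)\cdot\Big(Am+\frac\rho m\Big)\ge c|m-q|^2\qquad\text{for all interior }m\in\Delta.
\end{equation}
In particular, $q$ is unique. In the case of a regular global ESS, $c$ depends only on $A$, and $q\to p^*$ as $R\to0$, uniformly in the direction of $\rho$.
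\end{lemma}

\begin{proof}
Let $\xi=m-q$. By \eqref{rest}, the left side of \eqref{minty} equals
\begin{equation}\label{split}
-\xi\cdot A\xi+\sum_i\frac{\rho_i}{q_im_i}\,\xi_i^2 .
\end{equation}
For a stable game this is at least $(\min_i\rho_i)|\xi|^2$.

Now let $p^*$ be a regular global ESS. By \eqref{rest}, $g(q)=R-\sum_ip_i^*\rho_i/q_i\le R$, so $q\to p^*$ as $R\to0$. For $j\notin I$ it follows that $\rho_j/q_j=V-(Aq)_j\to v-(Ap^*)_j>0$. On $\T$ we have $|\xi-P\xi|^2\le C\sum_{j\notin I}\xi_j^2$. By \eqref{neg} and Young's inequality there is $\Lambda$ such that
\[
-\xi\cdot A\xi+\Lambda\sum_{j\notin I}\xi_j^2\ge c|\xi|^2\qquad(\xi\in\T).
\]
Choose $\varepsilon_0$ so that $\rho_j/(q_j\varepsilon_0)\ge\Lambda$ for all $j\notin I$ and all small $R$. If $|m-p^*|\le\varepsilon_0$, then $m_j\le\varepsilon_0$ for these $j$, and \eqref{split} gives \eqref{minty}. If $|m-p^*|\ge\varepsilon_0$, the left side of \eqref{minty} is at least $g(m)-C|q-p^*|-R$, which is bounded below by a positive constant for small $R$.

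Finally, the left side of \eqref{minty} vanishes when $m$ is a rest point. This gives uniqueness.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}

We must show $|m-p^*|\le C(e^{-\gamma\sigma}+R)$ for system \eqref{z}. This is trivial when $R$ is bounded away from zero, so let $R$ be small. By continuous dependence we may assume $\rho>0$. All constants below depend only on $A$ and $K$. By \eqref{bounds}, $c\le Z\le C$.

\medskip\noindent\emph{Step 1: global estimates.}
Take the rest point $q$ in \eqref{H}. Then $H(0)\le C$, and Lemmas~\ref{l1} and~\ref{l2} give
\begin{equation}\label{glob}
H(\sigma)\le C,\qquad\int_0^\infty|m-q|^2\,d\sigma\le C .
\end{equation}
For small $R$ we have $q_i\ge p_i^*/2$. Since $H\ge-\log n+\sum_iq_i\av{-\log p_i}$, we get $\av{-\log p_i}\le C$ for $i\in I$. By Jensen's inequality, at all times
\begin{equation}\label{w}
c\le w_{il}\le C\qquad(i,l\in I).
\end{equation}

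\noindent\emph{Step 2: local estimates.}
Put
\[
\xi=m-p^*,\qquad\hat\xi=P\xi,\qquad Y=\sum_{j\notin I}p_j,\qquad y=\av Y .
\]
Then $y\le C|\xi|$ and $|\xi-\hat\xi|\le Cy$. Define $\zeta$ by $\zeta'=|\xi|-\zeta$, $\zeta(0)=1$.

Since $Ap^*$ equals $v$ on $I$, equation \eqref{p} gives $|p'|\le C(|\xi|+Y+R)$ and $|p\cdot\pi-v|\le C(|\xi|+Y)$. Solving the linear equation for $Z-v$, we find $\av{|Z-v|}\le C(\zeta+R)$. Hence
\begin{equation}\label{wprime}
|w_{il}'|\le C\av{|p'|+|Z'|}\le C(|\xi|+\zeta+R).
\end{equation}
Define a symmetric operator $L(\sigma)$ on $\T_I$ by $(L\eta)_i=\sum_{l\in I}w_{il}(\eta_i-\eta_l)$ for $i\in I$. By \eqref{w} its eigenvalues lie in a fixed interval $[c,C]$. Average \eqref{p}, and use $PAp^*=0$ and $w_{ij}\le Cy$ for $j\notin I$. This gives
\[
\hat\xi'=LPA\hat\xi+O(y+R).
\]
Let $W=\hat\xi\cdot L^{-1}\hat\xi$, which is comparable to $|\hat\xi|^2$; if $|I|=1$, set $W=0$. Such a form is the usual local Lyapunov function for positive definite dynamics, compare Hopkins (1999). By \eqref{wprime},
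\[
W'\le2\hat\xi\cdot A\hat\xi+C|\hat\xi|(y+R)+C(|\xi|+\zeta+R)|\hat\xi|^2 .
\]
By \eqref{neg} and regularity we can fix $\varepsilon_1,\beta>0$ such that, whenever $|\xi|,\zeta,R\le\varepsilon_1$,
\begin{equation}\label{W}
W'\le-cW+C(y+R)^2
\end{equation}
and $\pi_i-\pi_j\ge\beta$ for $i\in I$, $j\notin I$. In that case \eqref{p} gives, for every agent,
\begin{equation}\label{Y}
Y'\le Z^{-1}(1-Y)(R-\beta Y).
\end{equation}

\noindent\emph{Step 3: the solution enters the local region and stays there.}
Let $0<\varepsilon<\varepsilon_1$. We have $\int_0^T\zeta\le1+\int_0^T|\xi|$, and \eqref{glob} gives $\int_0^T|\xi|\le C\sqrt T+T|q-p^*|$. So there are $T$ and $R_1\le\min(\varepsilon,\beta/2)$, depending only on $\varepsilon,A,K$, such that for $R\le R_1$ we have $|\xi|+\zeta\le\varepsilon$ at some time $\sigma_1\le T$.

After $\sigma_1$, as long as $|\xi|\le\varepsilon_1$, we also have $\zeta\le\varepsilon_1$. During this time \eqref{Y} yields
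\begin{equation}\label{Ymax}
Y\le\max\big(Y(\sigma_1),R/\beta\big),
\end{equation}
so $y\le C\varepsilon$. Then \eqref{W} gives $W\le C\varepsilon^2$, and so $|\xi|\le C\varepsilon$. Here $C$ does not depend on $\varepsilon$. Fix $\varepsilon$ with $C\varepsilon<\varepsilon_1$. Then $|\xi|$ never reaches $\varepsilon_1$, and \eqref{W}--\eqref{Ymax} hold for all $\sigma\ge\sigma_1$.

\medskip\noindent\emph{Step 4: the rate.}
By \eqref{bounds}, $1-Y(\sigma_1)\ge ce^{-T}$ for all agents. By \eqref{Ymax}, $1-Y$ remains bounded below. Then \eqref{Y} shows that the positive part of $Y-R/\beta$ decays exponentially, so $y\le C(e^{-c\sigma}+R)$. Now \eqref{W} gives $W\le C(e^{-c\sigma}+R^2)$, with a smaller $c$. This proves the estimate for $\sigma\ge T$. For $\sigma\le T$ it follows by enlarging $C$. \qed

\subsection{Proof of Theorem \ref{t2}}

Part (a) holds because \eqref{z} with $\rho=0$ does not contain $\mu$. For (b), Lemma~\ref{l1} with $q=p^*$ gives $\int_0^\infty g(m)\,d\sigma<\infty$. By \eqref{p}, $g(m)$ is Lipschitz in $\sigma$. Thus $g(m)\to0$ and $m\to p^*$.

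For (c), regard $\pi(\sigma)$ as given, so that \eqref{z} defines a smooth flow for all $x\in(0,\infty)^n$. The estimates below are locally uniform in $x$. By Theorem~\ref{t1}, $\pi=Ap^*+O(e^{-c\sigma})$. For $i\in I$ and $j\notin I$, eventually
\[
\big(\log(p_j/p_i)\big)'=(\pi_j-\pi_i)/Z\le-c .
\]
So $Y=O(e^{-c\sigma})$, and by \eqref{p}, $Z=v+O(e^{-c\sigma})$. Therefore
\[
(\log z_i)'=(Ap^*)_i/v-1+O(e^{-c\sigma})\qquad\text{for every }i.
\]
It follows that $z_i\,\tau^{1-(Ap^*)_i/v}$ converges, exponentially in $\sigma$, to a positive continuous function of $x$. This proves the first two assertions of (c).

Fix $l\in I$ and let $F(x)=\big(\log(p_i^\infty/p_l^\infty)\big)_{i\in I\setminus\{l\}}$. These are coordinates on the open face. We show that $F$ is a $C^1$ submersion. Preimages of null sets are then null, which proves the last assertion.

A variation $\eta$ of the vector $(\log z_i)$ satisfies
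\[
\eta'=-Z^{-1}(p\cdot\eta)\,\pi=\big(-\Pi+O(e^{-c\sigma})\big)\eta,\qquad\Pi\eta=v^{-1}(p^\infty\cdot\eta)\,Ap^* .
\]
Since $p^\infty\cdot Ap^*=v$, the operator $\Pi$ is a projection, and $e^{-\sigma\Pi}$ is bounded for $\sigma\ge0$. Variation of constants and Gronwall's inequality give $|\eta(\sigma)|\le C|\eta(\sigma_0)|$ for $\sigma\ge\sigma_0\ge0$. For $i\in I$, therefore,
\[
|(\eta_i-\eta_l)'|=Z^{-1}|p\cdot\eta|\,|\pi_i-\pi_l|\le Ce^{-c\sigma}|\eta(\sigma_0)| .
\]
So the derivatives of $\log(p_i/p_l)$ in $x$ converge locally uniformly, and $F$ is $C^1$. Moreover, the linear map $\eta(\sigma_0)\mapsto\lim(\eta_i-\eta_l)_{i\in I\setminus\{l\}}$ is within $O(e^{-c\sigma_0})$ of the fixed surjection $\eta\mapsto(\eta_i-\eta_l)_{i\in I\setminus\{l\}}$. It is thus onto for large $\sigma_0$. As $\eta(0)\mapsto\eta(\sigma_0)$ is invertible, $dF$ is onto. \qed

\subsection{Proof of Theorem \ref{t3}}

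Constants may now depend on $\mu$ and $r$. When $\rho>0$, \eqref{bounds} confines all agents to a compact box in $(0,\infty)^n$.

\begin{lemma}\label{l3}
Let $\rho>0$, and suppose that $m$ converges to a rest point $q$. Then $s(t,x)\to Vq/\mu$ uniformly on $K$. The convergence is exponential if that of $m$ is.
\end{lemma}

\begin{proof}
For one agent, $J=\sum_iq_i\log(q_i/p_i)$ is comparable to $|p-q|^2$. By \eqref{p} and \eqref{rest},
\[
J'=\frac1Z\Big[(p-q)\cdot A(m-q)-\sum_i\frac{\rho_i(p_i-q_i)^2}{p_iq_i}\Big]\le-cJ+C|m-q|^2 .
\]
So $p\to q$, and then $Z\to V$ by \eqref{p}. Both limits are uniform, and they are exponential if $m-q$ decays exponentially. Finally, $s=\tau e^{-\mu t}z$, where $\tau e^{-\mu t}=1/\mu+O(e^{-\mu t})$, and $\sigma=\mu t+O(1)$.
\end{proof}

Take the rest point $q$ in \eqref{H}. With $\phi(a)=a-1-\log a$ we can write $H=\sum_iq_i\av{\phi(z_i/(q_i\bar Z))}$. Hence, for any distribution of stimuli in a fixed compact box,
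\begin{equation}\label{comp}
c\av{|z/\bar Z-q|^2}\le H\le C\av{|z/\bar Z-q|^2},\qquad\av{|p-q|^2}\le CH .
\end{equation}
Note that $z/\bar Z-q=(\theta-1)p+(p-m)+(m-q)$. By Lemma~\ref{l2} and the uniform convexity of $\psi$ on compact sets, for any such distribution
\begin{equation}\label{coerc}
D\ge c\big(|m-q|^2+\av{(\theta-1)^2}+\av{|p-m|^2}\big)\ge cH .
\end{equation}
Lemma~\ref{l1} now gives $H'\le-cH$. So $m\to q$ exponentially, and Lemma~\ref{l3} completes the proof. \qed

\subsection{Proof of Theorem \ref{t4}}

(a) All strategies stay in a compact convex set $\Gamma$ in the interior of $\Delta$. We use a population version of the Lyapunov function of Hofbauer (1985) for selection with mutation. Let
\[
\Psi=\tfrac12m\cdot Bm+\sum_i\rho_i\av{\log p_i},\qquad G(m)=\tfrac12m\cdot Bm+\sum_i\rho_i\log m_i .
\]
Put $\omega=\pi+\rho/p$, and let $d^2$ be the mean squared length of the projection of $\omega$ onto $\T$. By \eqref{p}, $p_i'=p_i(\omega_i-p\cdot\omega)/Z$. Since $\pi-Bm$ has equal components,
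\[
\Psi'=\Big\langle\frac1Z\sum_ip_i(\omega_i-p\cdot\omega)^2\Big\rangle\ge cd^2,\qquad|m'|\le Cd .
\]
So $\Psi$ increases to a finite limit $\Psi_\infty$. Next,
\[
\av{(m-p)\cdot\omega}=\sum_i\rho_i\Big\langle\frac{(p_i-m_i)^2}{p_im_i}\Big\rangle\ge c\av{|p-m|^2},
\]
so $\av{|p-m|^2}\le Cd^2$ by the Cauchy--Schwarz inequality. With gradients taken along $\Delta$, it follows that
\begin{equation}\label{G}
|\nabla G(m)|\le Cd,\qquad|\Psi-G(m)|\le Cd^2 .
\end{equation}

The inequality of {\L}ojasiewicz (1963) states that, if $G$ is real analytic near $m_0$, then $|G(m)-G(m_0)|^\lambda\le C|\nabla G(m)|$ near $m_0$, for some $C$ and $\lambda\in[\frac12,1)$. Cover the compact set $\Gamma\cap\{G=\Psi_\infty\}$ by finitely many such neighborhoods. We obtain $\varepsilon>0$ and $\lambda\in[\frac12,1)$ such that $|G(m)-\Psi_\infty|^\lambda\le C|\nabla G(m)|$ whenever $m\in\Gamma$ and $|G(m)-\Psi_\infty|<\varepsilon$. At such times, \eqref{G} and the boundedness of $d$ give
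\[
(\Psi_\infty-\Psi)^\lambda\le Cd .
\]
At all other large times $|\Psi-G(m)|\ge\varepsilon/2$, so $d\ge c$ and the same bound holds. Hence $-\big((\Psi_\infty-\Psi)^{1-\lambda}\big)'\ge cd$ at large times for which $\Psi<\Psi_\infty$. If $\Psi$ reaches $\Psi_\infty$, then $d=0$ afterwards. In either case $\int_0^\infty d\,d\sigma<\infty$, so $m$ converges to some $q\in\Gamma$. By \eqref{G}, $\nabla G(q)=0$, which is \eqref{rest}. Lemma~\ref{l3} proves (a).

\medskip
(b) Now $m_i'=\sum_lw_{il}(\pi_i-\pi_l)$, and the bounded function $\Phi=\frac12m\cdot Bm$ satisfies
\[
\Phi'=\sum_{i<l}w_{il}(\pi_i-\pi_l)^2\ge0 .
\]
Among the limit points of $m$, choose $q$ for which $Aq$ has the largest number of distinct components. Let $\mathcal P$ be the partition of the actions by these values. Take a closed ball $U$ centered at $q$ in which payoffs from different blocks differ by at least some $\kappa>0$. While $m\in U$, the sum of $m_i$ over any block changes at a rate at most $\Phi'/\kappa$.

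Suppose that $m$ does not converge to $q$. After shrinking $U$, there are arbitrarily late time intervals on which $m$ stays in $U$, whose initial values tend to $q$ and whose final values tend to some $\tilde q\in\partial U$. Since $\Phi$ converges, the block sums of $\tilde q$ and $q$ agree, that is, $\tilde q-q\in\T_{\mathcal P}$. The partition defined by $A\tilde q$ refines $\mathcal P$, so it equals $\mathcal P$ by the choice of $q$. Thus $\eta\cdot B(\tilde q-q)=0$ for all $\eta\in\T_{\mathcal P}$. Genericity gives $\tilde q=q$, a contradiction.

So $m\to q$. If $(Aq)_j<(Aq)_i$, then eventually $(\log(p_j/p_i))'\le-c$ for all agents, and $q_j=0$. Hence $q$ is a Nash equilibrium. \qed

\subsection{Second order effects: proof of Theorem \ref{t5}}

Let $\partial$ denote the increment in one step, and $\E_k$ the expectation given the state at time $t_k$. We define $H$, $D$ and $\theta$ as before, with $s$ and $\bar S=\av S$ in place of $z$ and $\bar Z$. The opponents of an agent with strategy $p$ have mean strategy $\tilde m=m+(m-p)/(N-1)$, and
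\begin{equation}\label{drift}
\E_k\,\partial s_i=\delta\big[p_i(A\tilde m)_i+\rho_i-\mu s_i\big].
\end{equation}

(a) Since $\mu h\le1$, the updated $s_i$ is a convex combination of the old value and a number in $[r_i,r_i+a_+/\mu]$. So all agents stay in a fixed compact box, where \eqref{comp} and \eqref{coerc} hold. In one step two agents move by $O(h)$. Therefore
\[
\partial H=\frac{\partial\bar S}{\bar S}-\sum_iq_i\Big\langle\frac{\partial s_i}{s_i}\Big\rangle+O(h\delta).
\]
Insert \eqref{drift}. The terms with $-\mu s_i$ cancel, and the computation of Lemma~\ref{l1} gives
\[
\E_k\,\partial H=\frac\delta{\bar S}\Big[-D+\frac{\av{(p-q/\theta)\cdot A(m-p)}}{N-1}\Big]+O(h\delta).
\]
Because $\av{m-p}=0$, we may replace $p-q/\theta$ by $(p-m)+q(1-1/\theta)$. By \eqref{coerc} the second term in the bracket is then at most $CD/N$. For $N\ge N_0$ we get $\E_k\,\partial H\le\delta(-cH+Ch)$, and so $\E H(t_k)\le C(e^{-ct_k}+h)$.

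Let $b=\bar S-V/\mu$. By \eqref{drift} and \eqref{comp}, $\E_k\,\partial b=\delta\big(-\mu b+O(\sqrt H)\big)$. Also $|\partial b|\le C\delta\le Ch$. Hence
\[
\E_k\,\partial(b^2)\le\delta(-\mu b^2+CH+Ch),
\]
and $\E b^2\le C(e^{-ct_k}+h)$, with a smaller $c$. Since $|s-s^*|\le\bar S|s/\bar S-q|+|b|$, the upper bound follows from \eqref{comp}.

For the lower bound, put $Q_k=\E\av{|s(t_k)-s^*|^2}$. The drift \eqref{drift} vanishes when all agents are at $s^*$, so
\[
|\E_k\,\partial s|\le C\delta\big(|s-s^*|+\av{|s-s^*|}\big).
\]
An agent plays with probability $2/N$, and then uses each action with probability at least $c$. Against a given action of the opponent, different actions give increments that differ by at least $a_-h$. So $\E_k|\partial s|^2\ge ch\delta$. Expanding the square gives $Q_{k+1}\ge(1-C\delta)Q_k+ch\delta$. Enlarge $N_0$ so that $C\delta\le1$. Then $\liminf Q_k\ge ch/C$.

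\medskip
(b) We first note that
\begin{equation}\label{quad}
g(m)\ge c|m-p^*|^2\qquad(m\in\Delta).
\end{equation}
Indeed, $g(p^*+\xi)=-\xi\cdot Ap^*-\xi\cdot A\xi$, and the first term is nonnegative when $p^*+\xi\in\Delta$. So $g(p^*+\varepsilon\xi)\ge\varepsilon^2g(p^*+\xi)$ for $0\le\varepsilon\le1$. As $\Delta$ is a polytope, every nearby point of $\Delta$ has this form with $|\xi|$ equal to a fixed small constant. Compactness gives \eqref{quad}.

Take $q=p^*$ in $H$. For $a\ge0$ we have $a-a^2/2\le\log(1+a)\le a$, so
\[
\partial H\le X_k+\frac12\sum_ip_i^*\Big\langle\Big(\frac{\partial s_i}{s_i}\Big)^2\Big\rangle,\qquad
X_k=\frac{\partial\bar S}{\bar S}-\sum_ip_i^*\Big\langle\frac{\partial s_i}{s_i}\Big\rangle .
\]
A nondecreasing positive sequence $y_k$ with increments at most $a_+h$ satisfies
\[
\sum_k\Big(\frac{y_{k+1}-y_k}{y_k}\Big)^2\le a_+h\Big(1+\frac{a_+h}{y_0}\Big)\sum_k\Big(\frac1{y_k}-\frac1{y_{k+1}}\Big)\le\frac{a_+h}{y_0}\Big(1+\frac{a_+h}{y_0}\Big).
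\]
This applies to $\bar S$ and to each stimulus of each agent. So the quadratic terms above have a deterministically bounded sum, and so do the $X_k^2$. The martingale $\sum_k(X_k-\E_kX_k)$ is thus bounded in $L^2$, and it converges almost surely.

The components of $A\tilde m$ are positive and differ from those of $Am$ by at most $(a_+-a_-)/(N-1)$. Also $\av{1/\theta}\ge1$. By \eqref{drift},
\[
\E_kX_k=\frac\delta{\bar S}\Big\langle p\cdot A\tilde m-\frac{p^*\cdot A\tilde m}{\theta}\Big\rangle
\le\frac\delta{\bar S}\Big[-g(m)+\frac{2(a_+-a_-)}{N-1}\Big].
\]
Summing over the steps and using $H\ge0$, we obtain, almost surely as $k\to\infty$,
\[
\sum_{l=1}^k\frac{\delta\,g(m(t_l))}{\bar S(t_l)}\le O(1)+\frac{2(a_+-a_-)}{N-1}\sum_{l=1}^k\frac\delta{\bar S(t_l)} .
\]
Finally, $a_-l\delta\le\bar S(t_l)\le\bar S(0)+a_+l\delta$. Dividing by $\log k$ and using \eqref{quad} proves (b). \qed

\section*{References}
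\small
\noindent Beggs, A.W. (2005). On the convergence of reinforcement learning. \emph{J. Econ. Theory} 122, 1--36.

\noindent Bou Dagher, E., Perepelitsa, M., Zatorska, E. (2026). On a PDE model for learning in stochastic market entry games. arXiv:2603.06514.

\noindent Harley, C.B. (1981). Learning the evolutionarily stable strategy. \emph{J. Theor. Biol.} 89, 611--633.

\noindent Hofbauer, J. (1985). The selection mutation equation. \emph{J. Math. Biol.} 23, 41--53.

\noindent Hofbauer, J., Sandholm, W.H. (2009). Stable games and their dynamics. \emph{J. Econ. Theory} 144, 1665--1693.

\noindent Hofbauer, J., Schuster, P., Sigmund, K. (1979). A note on evolutionary stable strategies and game dynamics. \emph{J. Theor. Biol.} 81, 609--612.

\noindent Hopkins, E. (1999). Learning, matching, and aggregation. \emph{Games Econ. Behav.} 26, 79--110.

\noindent Hopkins, E., Posch, M. (2005). Attainability of boundary points under reinforcement learning. \emph{Games Econ. Behav.} 53, 110--125.

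\noindent Hu, S., Soh, H., Piliouras, G. (2023). Heterogeneous beliefs and multi-population learning in network games. arXiv:2301.04929.

\noindent Lahkar, R., Seymour, R.M. (2013). Reinforcement learning in population games. \emph{Games Econ. Behav.} 80, 10--38.

\noindent {\L}ojasiewicz, S. (1963). Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels. In \emph{Les \'Equations aux D\'eriv\'ees Partielles}, CNRS, Paris, 87--89.

\noindent Losert, V., Akin, E. (1983). Dynamics of games and genes: discrete versus continuous time. \emph{J. Math. Biol.} 17, 241--251.

\noindent Maynard Smith, J., Price, G.R. (1973). The logic of animal conflict. \emph{Nature} 246, 15--18.

\noindent Perepelitsa, M. (2019). Adaptive learning in large populations. arXiv:1901.02908.

\noindent Roth, A.E., Erev, I. (1995). Learning in extensive-form games: experimental data and simple dynamic models in the intermediate term. \emph{Games Econ. Behav.} 8, 164--212.

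\noindent Taylor, P.D., Jonker, L.B. (1978). Evolutionarily stable strategies and game dynamics. \emph{Math. Biosci.} 40, 145--156.

\end{document}
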